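# Time Varying Undirected Graphs with a Bandwidth for Every Edge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel estimators of a time varying Gaussian graphical model use one bandwidth for the whole graph, so every edge is charged the rate of the roughest one. We construct an estimator whose squared Frobenius error, at each individual time, is bounded by the sum of the risks that the entries would have with their own ideal bandwidths. With only an eigenvalue assumption, the bound holds up to a factor $n^{o(1)}$. Under a sparsity condition the factor is a constant, and the resulting rates are minimax optimal. We also show that a constant factor is impossible without some such condition.

## 1 Introduction

Let $Z_1,\dots,Z_n$ be independent centered Gaussian vectors in $\mathbb R^p$ with precision matrices $\Theta(1),\dots,\Theta(n)$. The nonzero off-diagonal entries of $\Theta(t)$, say $s$ of them, define the conditional independence graph at time $t$. Zhou, Lafferty and Wasserman [ZLW08] applied the graphical lasso to a kernel smoothed covariance matrix. For smooth covariances they proved

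$$\|\hat\Theta(t)-\Theta(t)\|_F^2=O_P\big((p+s)\,n^{-2/3}\log n\big),\tag{1}$$

provided the right side tends to zero. Later work raised the effective sample size from $n^{2/3}$ to $n^{4/5}$ and treated dependent and non-Gaussian data [CXW13, CL16, LKL18]. A matching lower bound is given in [LKL18]. Piecewise constant and sparsely changing models are studied in [KX12, FG21].

The kernel bounds assign the same nonparametric rate to every entry. Yet most edges of a network may be static while a few drift or jump. In varying coefficient regression, unequal smoothness was treated in fixed dimension by Fan and Zhang [FZ99], and in high dimension by Klopp and Pensky [KP15]. The latter is the closest precedent for our rates. It concerns the error integrated over time, with a design whose law does not change. Here the error is measured at a single time, and one moving entry of $\Theta$ can move every entry of the covariance matrix.

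Put $\delta=\log(np)/n$. Our contributions are the following.

(i) We prove pointwise oracle inequalities in which each entry has its own bandwidth and no smoothness is assumed (Theorems 1 and 2).

(ii) For entries with unknown Hölder exponents $\beta_{ij}$ and constants $L_{ij}$, we obtain the rate
$$\sum_{\theta_{ij}\not\equiv0}\Big\{\delta+L_{ij}^{2/(2\beta_{ij}+1)}\delta^{2\beta_{ij}/(2\beta_{ij}+1)}\Big\}.$$
This allows $p\gg n$ and is minimax optimal, including the logarithms (Corollary 6 and Theorem 8).

(iii) Under the smoothness assumption that [ZLW08] place on $\Theta$, we improve (1) to $(p+s)\{\delta+(\delta/p)^{2/3}\}$ (Corollary 7). For $p\ge\delta^{-1/2}$ this is the rate known for identically distributed data [RBLZ08].

(iv) We show that, without a side condition, every estimator loses a factor of nearly $\log n$ against the oracle (Theorem 9).

As in [RBLZ08], we assume that the eigenvalues are bounded above and below. This is more than [ZLW08] require of them.

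## 2 The Model and Method

We observe independent $Z_u\sim N(0,\Sigma(u))$ for $u=1,\dots,n$, where $n\ge3$. The matrix $\Theta(u)=\Sigma(u)^{-1}$ has entries $\theta_{ij}(u)$ and columns $\Theta_i(u)$.

**A1.** The eigenvalues of every $\Theta(u)$ lie in $[1/\kappa,\kappa]$.

**A2.** For each $i$, at most $d$ of the functions $\theta_{i1},\dots,\theta_{ip}$ are not identically zero.

A2 is no restriction when $d=p$. The method takes as input $\kappa$, $d\le p$, integers $r\ge0$ and $T\ge1$, and a number $\ell\ge\log(np)$. A *polynomial* always has degree at most $r$. Let $\tau(m)=\sqrt{\ell/m}$.

Fix a target time $t$. Reversing time if necessary, assume $t\ge n/2$. Let $\nu$ be the smallest power of two with $\nu\ge(r+1)\ell$, and let $m_0$ be the largest power of two with $m_0\le n/2$. Put $m_k=2^{-Tk}m_0$ and $\tau_k=\tau(m_k)$. Let $K$ be the last index with $m_K\ge4\nu$. For $0\le k\le K$ define

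$$O_k=\{t-m_k+1,\ t-m_k+3,\ \dots,\ t-m_k/2-1\},\qquad N_k=|O_k|=m_k/4 .$$

All the sets $O_k$ and $O_k+1$ are pairwise disjoint. We write polynomials as $q(u)=\sum_aq_a(u-t)^a$ and set $\|q\|_{(k)}=\max_am_k^a|q_a|$.

Halve $O_k$ repeatedly into *blocks*, stopping at *terminal* blocks of $\nu$ points. The functions that are polynomial on each terminal block have an orthonormal basis $\Psi_k$ in $\ell_2(O_k)$ of multiwavelet type [Alp93]. It consists of $r+1$ polynomials on $O_k$ and, for each nonterminal block $B$, of $r+1$ functions supported on $B$ that are polynomial on its halves and orthogonal to all polynomials on $B$.

Let $\pi$ be the projection onto the Euclidean ball of radius $\kappa$ in $\mathbb R^p$. Let $C_1,C_2$ be large constants depending on $\kappa$ and $r$. Start from the polynomials $P^{-1}_{ij}=g^0_{ij}=0$, and for $k=0,\dots,K$ carry out four steps.

**1. Pilot.** For each $i$, write $v(u)=(g^k_{ij}(u))_{j\le p}+\sum_{\psi\in\Psi_k}a_\psi\psi(u)$ with $a_\psi\in\mathbb R^p$. Minimize over $a$ the convex function
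$$\sum_{u\in O_k}\Big\{\tfrac12(Z_u^Tv(u))^2-\mathbf e_i^Tv(u)+(\|v(u)\|_2-\kappa)_+^2\Big\}+C_1\sqrt\ell\,|a|_1 .\tag{2}$$
At a minimizer, set $w_i(u)=\pi(v(u))$, with coordinates $w_{ij}(u)$.

**2. Refit.** Let $Q^k_{ij}$ be the least squares polynomial for the points $(u+1,Y_{ij}(u))$, $u\in O_k$, where
$$Y_{ij}(u)=\begin{cases}w_{ij}(u)+w_{ji}(u)-(Z_{u+1}^Tw_i(u))(Z_{u+1}^Tw_j(u))&\text{(corrected version)},\\ w_{ij}(u)&\text{(plain version)}.\end{cases}$$

**3. Update.** Obtain $P^k_{ij}$ by moving each coefficient of $P^{k-1}_{ij}$ as little as possible so that $\|P^k_{ij}-Q^k_{ij}\|_{(k)}\le C_2\tau_k$.

**4. Truncate.** For each $i$, set $g^{k+1}_{ij}=P^k_{ij}$ for $d$ indices $j$ with the largest $\|P^k_{ij}\|_{(k)}$, and $g_{ij}^{k+1}=0$ for the others.

Let $\tilde\Theta_i(t)=\pi\big((g^{K+1}_{ij}(t))_{j\le p}\big)$. If $m_0<4\nu$, we take $K=-1$, so that $\tilde\Theta(t)=0$. The estimate $\hat\Theta(t)$ is the Frobenius projection of $\tilde\Theta(t)$ onto the convex set of symmetric matrices satisfying A1. This projection cannot increase the error.

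Several ingredients are borrowed. The quadratic loss in (2) is that of [LL15], and penalizing the departure from an earlier fit is familiar from transfer learning [LCL22]. The correction in Step 2 is the de-sparsifying step of [JvdG17]. Step 3 is a variant of Lepski's method and of the confidence interval rule in [GN97]; see [LMS97]. The main new difficulty is that errors pass from each scale to the next and could be multiplied along the way.

### 2.1 Notation

The letters $C,c$ denote positive constants that depend only on $\kappa$ and $r$, unless stated otherwise. We write $|\cdot|_1$ for the sum of absolute entries and $\mathbf e_i$ for a coordinate vector. The window of radius $m$ is $W(t,m)=\{u:1\le u\le n,\ |u-t|<m\}$. Note that $|q|\le(r+1)\|q\|_{(k)}$ on $W(t,m_k)$, and that $\|q\|_{(k)}$ is nonincreasing in $k$.

## 3 Frobenius Norm Oracle Inequalities

For a function $f$ on $\{1,\dots,n\}$, let $b(f,t,m)$ be its distance from the polynomials in the maximum norm on $W(t,m)$. Define

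$$\rho(f,t)=\min\Big\{\|f\|_\infty,\ \min_{1\le m\le n}\big[b(f,t,m)+\tau(m)\big]\Big\}.$$

This is the usual benchmark for an oracle that observes $f$ directly in noise and either reports zero or smooths with the best window. Put $\rho_{ij}(t)=\rho(\theta_{ij},t)$ and

$$R_i(t)=\sum_j\rho_{ij}(t)^2,\qquad R_i^*(t)=\max_m\frac1{|W(t,m)|}\sum_{u\in W(t,m)}R_i(u),\qquad\varepsilon(t)=\max_{|J|\le d}\sum_{j\in J}R_j^*(t).$$

Thus $R_i(t)\le R_i^*(t)\le\max_uR_i(u)$.

**Theorem 1.** *Assume A1 and A2, and use the corrected version with $T=1$. There is a constant $c_0>0$ such that, with probability at least $1-e^{-2\ell}$, the following holds at every $t$ with $\varepsilon(t)\le c_0$:*
$$\|\tilde\Theta_i(t)-\Theta_i(t)\|_2^2\le C\{R_i(t)+\varepsilon(t)R_i^*(t)\}\quad\text{for all }i .$$
*Consequently,*
$$\|\hat\Theta(t)-\Theta(t)\|_F^2\le C\sum_{i,j}\rho_{ij}(t)^2+C\varepsilon(t)\sum_iR_i^*(t).$$

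For $d=p$, the condition on $\varepsilon(t)$ asks that the total oracle risk be small, which is the analogue of the proviso in (1). For smaller $d$ it involves only $d$ rows at a time, and $p$ may be much larger than $n$. The next result needs no such condition.

**Theorem 2.** *Assume only A1, and use the plain version with $d=p$ and $T=\lceil\sqrt{\log n}\,\rceil$. With probability at least $1-e^{-2\ell}$, for every $t$,*
$$\|\hat\Theta(t)-\Theta(t)\|_F^2\le\sum_i\min\big\{4\kappa^2,\ e^{C\sqrt{\log n}}R_i^*(t)\big\}.$$

### 3.1 Passing from One Scale to the Next

We drop the argument $t$. If $K=-1$, then $\tau(n)\ge c$, so $|\theta_{ij}(t)|\le C\rho_{ij}$ and both theorems hold. Assume from now on that $K\ge0$.

By the definition of $\rho_{ij}$, there is a polynomial $q^*_{ij}$ such that

$$|\theta_{ij}-q^*_{ij}|\le\rho_{ij}\ \text{ on }W(t,m)\text{ whenever }\tau(m)\ge\rho_{ij},\qquad\text{and}\qquad q^*_{ij}=0\ \text{ if }\rho_{ij}<\tau(n).\tag{3}$$

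We measure the pilot error at level $k$ by

$$\alpha_{ijk}^2=\frac1{N_k}\sum_{u\in O_k}\{w_{ij}(u)-\theta_{ij}(u+1)\}^2,\qquad\mathcal E_{ik}=\sum_j\alpha_{ijk}^2\le4\kappa^2 .$$

The following lemma, proved in Section 4, contains all the probability that is needed.

**Lemma 3.** *There is a constant $C_0$, not depending on $C_2$, such that with probability at least $1-e^{-2\ell}$, for all $t,k,i$,*
$$\mathcal E_{ik}\le C_0\Big[\tau_k^2+R_i^*+\sum_j\min\big\{\tau_k^2,\max_{O_k}|\theta_{ij}-g^k_{ij}|^2\big\}\Big],\tag{4}$$
*and, for all $j$ with $\rho_{ij}\le\tau_k$,*
$$\|Q^k_{ij}-q^*_{ij}\|_{(k)}\le\begin{cases}C_0\big(\tau_k+\sqrt{\mathcal E_{ik}\mathcal E_{jk}}\big)&\text{(corrected)},\\ C_0(\tau_k+\alpha_{ijk})&\text{(plain)}.\end{cases}\tag{5}$$

We work on this event and take $C_2=C_0(1+4\kappa\sqrt{C_0})$. Call numbers $x_{ij}\ge0$ *admissible up to level $k$* if

$$\|Q^l_{ij}-q^*_{ij}\|_{(l)}\le C_2\tau_l+x_{ij}\qquad\text{whenever }0\le l\le k\text{ and }\rho_{ij}\le\tau_l .$$

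They bound the part of the error that exceeds the tolerance in Step 3.

**Lemma 4.** *Let $(x_{ij})$ be admissible up to level $k\ge-1$, and put $X_i=\max_{|J|\le d}\sum_{j\in J}x_{ij}^2$. For a constant $C_3$,*
$$\mathcal E_{i,k+1}\le C_0\tau_{k+1}^2+C_3(2^TR_i^*+X_i)\qquad\text{if }k<K,\tag{6}$$
$$\|\tilde\Theta_i-\Theta_i(t)\|_2^2\le C_3(2^TR_i+X_i)\qquad\text{if }k=K.\tag{7}$$

*Proof.* Since $\tau_0\le2\tau(n)$, we have $\min\{\tau_0,\|\theta_{ij}\|_\infty\}\le2\rho_{ij}$. With (4), this settles $k=-1$. Let $k\ge0$. We first show that

$$\|P^k_{ij}-q^*_{ij}\|_{(k)}\le C2^{T/2}\rho_{ij}+x_{ij}\qquad\text{if }\rho_{ij}\le\tau_k.\tag{8}$$

If $y'$ is the projection of a real number $y$ onto an interval $I$, then $|y'-z|\le\max\{|y-z|,\operatorname{dist}(z,I)\}$ for every $z$. Apply this to each coefficient. At each level $l\le k$ with $\rho_{ij}\le\tau_l$, it gives

$$\|P^l_{ij}-q^*_{ij}\|_{(l)}\le\max\big\{\|P^{l-1}_{ij}-q^*_{ij}\|_{(l)},\ x_{ij}\big\}.\tag{9}$$

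If $\rho_{ij}<\tau(n)$, then (9) applies at all levels and $P^{-1}_{ij}=q^*_{ij}=0$, so (8) follows. Otherwise, let $l$ be the first level with $\rho_{ij}\le\tau_l$. Then $\tau_l\le2\cdot2^{T/2}\rho_{ij}$, and Step 3 gives $\|P^l_{ij}-q^*_{ij}\|_{(l)}\le2C_2\tau_l+x_{ij}$. Using (9) at the later levels proves (8).

Write $W=W(t,m_k)$. For every $j$,

$$\eta_j:=\min\big\{\tau_{k+1},\max_W|\theta_{ij}-P^k_{ij}|\big\}\le C(2^{T/2}\rho_{ij}+x_{ij}).$$

This follows from (3) and (8) if $\rho_{ij}\le\tau_k$, and from $\tau_{k+1}=2^{T/2}\tau_k$ otherwise.

Let $S=\{j:\theta_{ij}\not\equiv0\}$, and let $J$ be the set kept in Step 4. Since $|S|\le d=|J|$, there is an injection $j\mapsto j'$ from $S\setminus J$ into $J\setminus S$. As $\rho_{ij'}=0$, (8) gives $\|P^k_{ij}\|_{(k)}\le\|P^k_{ij'}\|_{(k)}\le x_{ij'}$. Hence $\min\{\tau_{k+1},\max_W|\theta_{ij}-g^{k+1}_{ij}|\}$ equals $\eta_j$ on $J$, is at most $\eta_j+(r+1)x_{ij'}$ on $S\setminus J$, and vanishes elsewhere. Therefore

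$$\sum_j\min\big\{\tau_{k+1}^2,\max_W|\theta_{ij}-g^{k+1}_{ij}|^2\big\}\le C(2^TR_i+X_i).\tag{10}$$

Since $O_{k+1}\subset W$, (4) and (10) give (6). For (7), put $y_j=g^{K+1}_{ij}(t)-\theta_{ij}(t)$. We have $\tau_{K+1}^2>\ell/(4\nu)\ge c$, so

$$\|\tilde\Theta_i-\Theta_i(t)\|_2^2\le\min\Big\{4\kappa^2,\sum_jy_j^2\Big\}\le C\sum_j\min\{\tau_{K+1}^2,y_j^2\}.$$

Now apply (10). $\square$

### 3.2 Proof of Theorem 1

Take $c_0=(3C_0C_3)^{-2}$ and $x_{ij}=3C_0C_3\sqrt{R_i^*R_j^*}$. Then $X_i\le(\varepsilon/c_0)R_i^*\le R_i^*$. We show by induction that these numbers are admissible up to level $K$. There is nothing to check at level $-1$.

Suppose they are admissible up to level $k-1$. By (6), $\mathcal E_{ik}\le C_0\tau_k^2+3C_3R_i^*$ for all $i$. Let $\gamma_i=\min\{\mathcal E_{ik},3C_3R_i^*\}^{1/2}$, so that $0\le\sqrt{\mathcal E_{ik}}-\gamma_i\le\sqrt{C_0}\,\tau_k$. Since $\mathcal E_{ik}\le4\kappa^2$,

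$$\sqrt{\mathcal E_{ik}\mathcal E_{jk}}-\gamma_i\gamma_j=(\sqrt{\mathcal E_{ik}}-\gamma_i)\sqrt{\mathcal E_{jk}}+\gamma_i(\sqrt{\mathcal E_{jk}}-\gamma_j)\le4\kappa\sqrt{C_0}\,\tau_k .$$

Also $C_0\gamma_i\gamma_j\le x_{ij}$. By (5) and the choice of $C_2$, admissibility extends to level $k$. The theorem follows from (7). $\square$

### 3.3 Proof of Theorem 2

Fix $i$ and let $G_k=\sum_{l\le k}(\mathcal E_{il}-C_0\tau_l^2)_+$, with $G_{-1}=0$. By (5), the numbers defined by

$$x_{ij}^2=C_0^2\sum_{l\le k}\big(\alpha_{ijl}-\sqrt{C_0}\,\tau_l\big)_+^2$$

are admissible up to level $k$. For nonnegative numbers, $\sum_j(\alpha_j-y)_+^2\le(\sum_j\alpha_j^2-y^2)_+$. Hence $X_i\le C_0^2G_k$, and (6) yields

$$G_{k+1}\le(1+C_3C_0^2)G_k+C_32^TR_i^* .$$

Thus $G_K\le C^{K+1}2^TR_i^*$. Since $K\le(\log_2n)/T$, the theorem follows from (7) and the trivial bound $4\kappa^2$ for each column. $\square$

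## 4 Large Deviation Inequalities

In this section, "with high probability" means outside an event of conditional probability at most $e^{-A\ell}$. The constant $A$ may be made as large as we wish by enlarging $C$. At most $Ce^{3\ell}$ such events are used over all times, levels and entries, so a union bound gives the probability in Lemma 3.

We use two standard tools. First, suppose the $\xi_u$ are independent, and each is a product of two centered jointly Gaussian variables with variances at most $C$. Bernstein's inequality [Ver18, Theorem 2.8.2] gives, with high probability,

$$\Big|\sum_uy_u(\xi_u-\mathbf E\xi_u)\Big|\le C\big(\sqrt\ell\,\|y\|_2+\ell\|y\|_\infty\big).\tag{11}$$

Second, let $\epsilon_u$ be independent signs, let $\varphi_u$ be 1-Lipschitz with $\varphi_u(0)=0$, and let $G\ge0$ be convex and increasing. The contraction principle [LT91, Theorem 4.12] states that, for suprema over a bounded set,

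$$\mathbf EG\Big(\tfrac12\sup_y\Big|\sum_u\epsilon_u\varphi_u(y_u)\Big|\Big)\le\mathbf EG\Big(\sup_y\Big|\sum_u\epsilon_uy_u\Big|\Big).$$

### 4.1 Bounds for the Pilot

Let $\|\cdot\|$ be the $\ell_2(O_k)$ norm, for scalar or vector valued functions, and let $\Pi$ be the projection onto the span of $\Psi_k$. Define

$$\mathcal C_k(f)=\sum_{\psi\in\Psi_k}\min\{\langle f,\psi\rangle^2,\ell\}+\|f-\Pi f\|^2 .$$

**Lemma 5.** *Conditionally on the earlier levels, with high probability,*
$$\|w_i-\Theta_i\|^2\le C\Big\{\ell+\sum_j\mathcal C_k(\theta_{ij}-g^k_{ij})\Big\}.$$

No restricted eigenvalue condition is needed. We truncate the loss and use contraction, in the manner of [vdG08].

*Proof.* Let $a^*$ consist of the coefficients $\langle\theta_{ij}-g^k_{ij},\psi\rangle$ whose squares exceed $\ell$, with zeros elsewhere. Let $S$ be its support and $v^*$ the corresponding function, and put $\Delta^*=v^*-\Theta_i$. Then

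$$\ell|S|+\|\Delta^*\|^2=\sum_j\mathcal C_k(\theta_{ij}-g^k_{ij}).\tag{12}$$

We establish three bounds, each with high probability. The vectors $\xi_u=Z_uZ_u^T\Theta_i(u)-\mathbf e_i$ are centered, and $\|\psi\|_\infty\le C/\sqrt\ell$ by Lemma 10(a) in the appendix. So (11) gives

$$\max_{j,\psi}\Big|\sum_u\psi(u)\xi_{uj}\Big|\le C\sqrt\ell.\tag{13}$$

Next, $v^*$ is polynomial on terminal blocks and $\|\Theta_i(u)\|_2\le\kappa$. Lemma 10(a) therefore gives $\max_u\|\Delta^*(u)\|_2^2\le C(1+\|\Delta^*\|^2/\nu)$. Apply (11) with $y_u=\|\Delta^*(u)\|_2^2$, and use $\sqrt\ell\|y\|_2\le|y|_1+\ell\|y\|_\infty$. This gives

$$\sum_u(Z_u^T\Delta^*(u))^2\le C(\|\Delta^*\|^2+\ell).\tag{14}$$

For the third bound, let $\phi(x)=\frac12\min(x^2,1)$, which is 1-Lipschitz. For a coefficient array $h$, write $h(u)=\sum_\psi h_\psi\psi(u)$ and

$$U(h)=\sum_u\big\{\phi\big(Z_u^T(\Delta^*(u)+h(u))\big)-\phi\big(Z_u^T\Delta^*(u)\big)\big\}.$$

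Each sum $\sum_u\epsilon_u\psi(u)Z_{uj}$ is Gaussian with variance at most $\kappa$. By symmetrization and contraction, for $x,D>0$,

$$\mathbf E\exp\Big(x\sup_{|h|_1\le D}|U(h)-\mathbf EU(h)|\Big)\le\mathbf E\exp\Big(4xD\max_{j,\psi}\Big|\sum_u\epsilon_u\psi(u)Z_{uj}\Big|\Big)\le2np\,e^{8\kappa x^2D^2}.$$

Apply Markov's inequality with $x=\sqrt\ell/D$ for each power of two $D\in[1,2n]$. Since $|U-\mathbf EU|\le n$ always, we obtain

$$|U(h)-\mathbf EU(h)|\le C\sqrt\ell\,(1+|h|_1)\quad\text{for all }h.\tag{15}$$

Let $\hat a$ minimize (2), with corresponding function $\hat v$. Put $h=\hat a-a^*$ and $\Delta=\hat v-\Theta_i$. Up to a term free of $v$, the first two terms in (2) equal $\frac12(Z_u^T(v-\Theta_i))^2+\xi_u^T(v-\Theta_i)$. Also $(\|v^*(u)\|_2-\kappa)_+\le\|\Delta^*(u)\|_2$. Comparing $\hat a$ with $a^*$ and using (13) and (14),

$$\sum_u\Big\{\tfrac12(Z_u^T\Delta(u))^2+(\|\Delta(u)\|_2-2\kappa)_+^2\Big\}\le C(\|\Delta^*\|^2+\ell)+C\sqrt\ell\,|h|_1+C_1\sqrt\ell\,(|h_S|_1-|h_{S^c}|_1).$$

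For a fixed vector $y$, A1 gives $c\min(1,\|y\|_2^2)\le\mathbf E\phi(Z_u^Ty)\le\kappa\|y\|_2^2/2$. Hence (15) implies

$$c\sum_u\min(1,\|\Delta(u)\|_2^2)\le\tfrac12\sum_u(Z_u^T\Delta(u))^2+C\|\Delta^*\|^2+C\sqrt\ell\,(1+|h|_1).$$

Combine the last two displays, using $\min(1,x^2)+(x-2\kappa)_+^2\ge cx^2$ for $x\ge0$. If $C_1$ exceeds the total constant multiplying $\sqrt\ell\,|h|_1$, the result is

$$c\|\Delta\|^2\le C(\|\Delta^*\|^2+\ell)+2C_1\sqrt\ell\,|h_S|_1 .$$

By orthonormality, $|h_S|_1\le\sqrt{|S|}\,(\|\Delta\|+\|\Delta^*\|)$. Thus $\|\Delta\|^2\le C(\ell+\ell|S|+\|\Delta^*\|^2)$. The projection $\pi$ does not increase the error, so (12) completes the proof. $\square$

### 4.2 Proof of Lemma 3

We have $N_k^{-1}\sum_{u\in O_k}R_i(u)\le8R_i^*$ and $\ell/N_k=4\tau_k^2$. Lemma 11(b) in the appendix bounds the right side of Lemma 5. Lemma 11(a) lets us replace $\Theta_i(u)$ by $\Theta_i(u+1)$. Together these give (4).

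For (5), least squares reproduces polynomials. By Lemma 10(c), each scaled coefficient of $Q^k_{ij}-q^*_{ij}$ is an average over $O_k$ of $Y_{ij}(u)-q^*_{ij}(u+1)$, with weights bounded by $C$. By (3), $|\theta_{ij}-q^*_{ij}|\le\tau_k$ on $O_k+1$. The plain case now follows from the Cauchy–Schwarz inequality.

In the corrected case, condition on the data used for the pilots. These are independent of $\{Z_{u+1}:u\in O_k\}$. With $D_i(u)=w_i(u)-\Theta_i(u+1)$, direct expansion gives

$$\mathbf EY_{ij}(u)=\theta_{ij}(u+1)-D_i(u)^T\Sigma(u+1)D_j(u).$$

The last term contributes at most $C\sqrt{\mathcal E_{ik}\mathcal E_{jk}}$. The variables $Z_{u+1}^Tw_i(u)$ have variance at most $\kappa^3$. By (11), the centered part contributes at most $C(\sqrt{\ell/N_k}+\ell/N_k)\le C\tau_k$, because $N_k\ge\ell$. None of these constants involves $C_2$. $\square$

## 5 Rates via Smoothness and Sparsity

From now on $\ell=\log(np)$ and $\delta=\ell/n$. Let $\Theta(u)=F(u/n)$, where $F=(f_{ij})$ satisfies the eigenvalue bounds of A1 on $[0,1]$. All bounds in this section hold with probability at least $1-(np)^{-2}$.

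For $0<\beta\le r+1$, let $\mathcal H(\beta,L)$ be the class of functions whose derivative of order $a=\lceil\beta\rceil-1$ satisfies $|f^{(a)}(x)-f^{(a)}(y)|\le L|x-y|^{\beta-a}$. Put

$$\varrho(\beta,L)^2=\delta+L^{2/(2\beta+1)}\delta^{2\beta/(2\beta+1)}.$$

**Corollary 6.** *Let $f_{ij}\in\mathcal H(\beta_{ij},L_{ij})$. Set $\varrho_{ij}=0$ if $f_{ij}\equiv0$, and $\varrho_{ij}=\varrho(\beta_{ij},L_{ij})$ otherwise. Suppose that A2 holds with $d\max\varrho_{ij}\le c$, or that $d=p$ and $\sum\varrho_{ij}^2\le c$. Then the corrected estimator satisfies*
$$\max_t\|\hat\Theta(t)-\Theta(t)\|_F^2\le C\sum_{i,j}\varrho_{ij}^2 .$$
*Without either condition, the plain estimator satisfies the same bound with $e^{C\sqrt{\log n}}$ in place of $C$.*

*Proof.* For a nonzero entry, let $h=\min\{1,(\delta/L^2)^{1/(2\beta+1)}\}$. Then $L^2h^{2\beta}\le\delta/h\le\varrho_{ij}^2$. If $nh\ge1$, Taylor's theorem with $m=\lfloor nh\rfloor$ gives $\rho_{ij}(u)\le C\varrho_{ij}$ for all $u$. If $nh<1$, then $\varrho_{ij}\ge1$, and the same bound holds because $\rho_{ij}\le\kappa$. Apply Theorems 1 and 2. $\square$

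We next consider the two kinds of smoothness used in [ZLW08]. One bounds the derivatives of the covariances. The other, their assumption A3, says that $F$ is twice differentiable with

$$\sup_x|F'(x)|_1\le V,\qquad\sup_x|F''(x)|_1\le V.\tag{16}$$

Let $s$ count the off-diagonal entries that are nonzero at the target time $t$. Let $\bar s$ count those that are not identically zero.

**Corollary 7.** *Let $p\le n^\xi$ and $r\ge1$, and use the corrected estimator with $d=p$. Constants may also depend on $V$ and $\xi$.*

*(a) Suppose $F$ is continuously differentiable, the entries of $F^{-1}$ have derivatives bounded by $V$, and $\zeta=(p+\bar s)n^{-2/3}\log n\le c$. Then*
$$\|\hat\Theta(t)-\Theta(t)\|_F^2\le C\{(p+\bar s)\delta^{2/3}+\zeta^2\}.$$

*(b) Suppose (16) holds and $(p+\bar s)\delta\le c$. Then*
$$\|\hat\Theta(t)-\Theta(t)\|_F^2\le C\{(p+\bar s)\delta+(p+\bar s)^{3/5}\delta^{4/5}\}.$$

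*(c) Suppose (16) holds and $\zeta'=(p+s)\{\delta+(\delta/p)^{2/3}\}\le c$. Let $h=\min\{1,(p^2\delta)^{1/3}\}$. Run the estimator, with the same $\ell$, on $\lceil nh\rceil$ consecutive observations that include time $t$. Then $\|\hat\Theta(t)-\Theta(t)\|_F^2\le C\zeta'$.*

Part (c) assumes sparsity only at the target time, as [ZLW08] do, and its condition follows from the proviso in (1). It gains a factor of order at least $\min(n^{1/3},p^{2/3})$ over (1). Part (b) gains a factor of order $\min\{\delta^{-1/5},(p+\bar s)^{2/5}\}$ over the rate $(p+\bar s)\delta^{4/5}$.

*Proof.* Write $N=p+\bar s$. Since $d=p$, we have $\varepsilon=\sum_iR_i^*$, and Theorem 1 bounds the error by $C(\sum_iR_i+\varepsilon^2)$.

(a) With $\Sigma=F^{-1}$ we have $\Sigma'=-\Sigma F'\Sigma$, so

$$\kappa^{-2}\|F'\|_F^2\le\operatorname{tr}(F'\Sigma F'\Sigma)=-\operatorname{tr}(F'\Sigma')\le V\sqrt N\,\|F'\|_F .$$

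Hence $\|F'\|_F^2\le CN$. For $h=m/n$,

$$\rho_{ij}(u)^2\le2\delta/h+4h\int_{|x-u/n|\le h}f_{ij}'(x)^2\,dx .$$

Summing over the $N$ nonzero entries gives $\sum_iR_i\le CN(\delta/h+h^2)$. Take $h\asymp\delta^{1/3}$.

The average of the integral term over any window around $t$ is at most $Ch^2H^{-1}\int_{|x-t/n|\le2H}(f_{ij}')^2$ for some $H\in\{h,2h,4h,\dots\}\cap(0,2]$. Bounding the maximum over $H$ by the sum gives $\varepsilon\le CN(\delta/h+h^2\log n)$. Taking $h\asymp n^{-1/3}$ in this bound gives $\varepsilon\le C\zeta$.

(b) Fix a power of two $\bar m\le n$. For a given entry and time $u$, write $b(m)=b(\theta_{ij},u,m)$. Let $m$ be the largest power of two with $m\le\bar m$ and $b(m)\le\tau(m)$; it exists because $b(1)=0$. Then $\rho_{ij}(u)^2\le4\tau(m)^2$, and either $m=\bar m$ or $b(2m)>\tau(2m)$. Thus

$$\rho_{ij}(u)^2\le\min\{\|f_{ij}\|_\infty^2,4\tau(\bar m)^2\}+8\sum_{m=1,2,4,\dots,\bar m}\tau(m)b(m),\tag{17}$$

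where $b(m)\le(m/n)\int_{|x-u/n|\le m/n}|f_{ij}''|$ by Taylor's theorem.

First take $\bar m>n/2$. The sum in (17) is at most $C\sqrt\delta\int_0^1|f_{ij}''|$, uniformly in $u$. The minimum is at most $8\delta$. It is also at most $C\sqrt\delta\int_0^1|f_{ij}'|$ when $f_{ij}(t/n)=0$. Therefore, with $C$ free of $V$,

$$\varepsilon=\sum_iR_i^*\le C\{(p+s)\delta+V\sqrt\delta\}.\tag{18}$$

In particular, $\varepsilon\le c_0$ and $\varepsilon^2\le CN\delta$. Now use (17) at $u=t$ with a general $h=\bar m/n$. By (16), $\sum_iR_i\le C(N\delta/h+\sqrt\delta\,h^{3/2})$. Take $h\asymp\min\{1,N^{2/5}\delta^{1/5}\}$.

(c) Rescale the shorter time interval to $[0,1]$. Up to constants, this replaces $\delta$ by $\delta/h$ and $V$ by $Vh$. So (18) becomes $\varepsilon\le C\{(p+s)\delta/h+\sqrt{\delta h}\}\le C\zeta'$. Since $\sum_iR_i\le\varepsilon$, the result follows. $\square$

## 6 Lower Bounds

### 6.1 Optimality of the Rates

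Fix pairs $(\beta_e,L_e)$ for $e=1,\dots,E$, and write $\varrho_e=\varrho(\beta_e,L_e)$. Let $\mathcal F$ consist of the $F$ with unit diagonal that satisfy A1 with $\kappa=2$, satisfy A2, and have the following property. The nonzero entries above the diagonal can be given distinct labels so that the entry with label $e$ lies in $\mathcal H(\beta_e,L_e)$.

**Theorem 8.** *Fix $\gamma>0$. Suppose that $d\ge2$, $p/2\le E\le pd$, $p/d\ge(np)^\gamma$ and $d\max_e\varrho_e\le c$. For large $n$ and every $t$,*
$$\inf_{\hat\Theta}\sup_{\mathcal F}\mathbf E\|\hat\Theta-\Theta(t)\|_F^2\asymp\sum_{e=1}^E\varrho_e^2,$$
*with constants depending on $r$ and $\gamma$.*

*Proof.* The upper bound is Corollary 6. The diagonal adds $Cp\delta\le C\sum_e\varrho_e^2$, and the exceptional event adds at most $Cp(np)^{-2}$.

For the lower bound, fix a smooth $\chi$ supported on $[-1,1]$ with $0\le\chi\le\chi(0)=1$, and a small constant $a>0$. If $\varrho_e^2\le2\delta$, let $f_e\equiv a\varrho_e$. Otherwise let

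$$f_e(x)=a\varrho_e\,\chi\big((x-t/n)/h_e\big),\qquad h_e=\delta/\varrho_e^2\ge1/n .$$

In the second case $\varrho_eh_e^{-\beta_e}\le CL_e$. So in both cases $f_e\in\mathcal H(\beta_e,L_e)$ and $\sum_uf_e(u/n)^2\le3a^2\ell$.

Give each label its own set of $M=\lfloor\binom p2/E\rfloor$ vertex pairs, these sets being disjoint. For large $n$, $M\ge(p-1)/(4d)\ge e^{\gamma\ell/2}$. Call a set $\omega$ of labelled pairs *valid* if it uses each label at most once and has maximum degree at most $d-1$. Placing $f_e$ at the pair with label $e$ turns a valid $\omega$ into a member of $\mathcal F$, since $F-I$ has operator norm at most $1/4$ by Gershgorin's theorem.

Draw a valid $\omega$ with probability proportional to $z^{|\omega|}$, where $z=1/(34M)$. Subsets of valid sets are valid, so each pair is present with probability at most $z$. Call a labelled pair $x$ *free* if $\omega\cup\{x\}$ is valid. This event depends only on $\omega\setminus\{x\}$. By Markov's inequality, it fails with probability at most

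$$Mz+2(p-1)z/(d-1)\le17Mz=\tfrac12 .$$

Condition on $\omega\setminus\{x\}$, where $x$ is free and has label $e$. The odds that $x\in\omega$ are $z$. Let $\Lambda$ be the likelihood ratio for presence against absence, and let $\mathbf E_1$ denote expectation under presence. Then $\mathbf E_1\Lambda=\prod(1+\mu)(1+2\mu)^{-1/2}$. The product runs over all times and all eigenvalues $\mu$ of $\Theta_0^{-1}(\Theta_1-\Theta_0)$, where $\Theta_0,\Theta_1$ are the two precision matrices. As $|\mu|\le1/3$, we get $\mathbf E_1\Lambda\le e^{Ca^2\ell}\le M$ for small $a$.

By Jensen's inequality, the conditional Bayes risk for the entry at $x$ is

$$a^2\varrho_e^2\,\frac z{1+z}\,\mathbf E_1\frac1{1+z\Lambda}\ge\frac{a^2\varrho_e^2z}4 .$$

Revealing $\omega\setminus\{x\}$ can only lower the Bayes risk. Summing over the $M$ pairs of each label completes the proof. $\square$

With $\beta_e=2$ and $L_e=1/E$, the matrices constructed above satisfy (16) with $V=2$, and $\sum_e\varrho_e^2=E\delta+E^{3/5}\delta^{4/5}$. So Corollary 7(b) is also optimal in this range.

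### 6.2 The Need for a Side Condition

**Theorem 9.** *Let $\kappa\ge6$. For every large $n$ there is a $p\le n$ such that every estimator satisfies*
$$\sup\frac{\mathbf E\|\hat\Theta-\Theta(n)\|_F^2}{\sum_iR_i^*(n)}\ge\frac{c\log n}{(\log\log n)^2},$$
*where the supremum is over all sequences satisfying A1.*

Many very weak edges can conceal a change in other entries, a device used for a single entry in [RSZZ15]. We use the same weak edges at many time scales.

*Proof.* The notation is local to this proof. Let $A$ be the smallest power of two with $A\ge\log^5n$. Let $H$ be the largest power of two with $A^{2H}\le n^{1/3}$, so that $H\asymp\log n/\log\log n$. Put

$$n_k=A^{2k},\qquad q_k=A^{2k-1},\qquad D=q_H,\qquad N=n_H,\qquad p=D(H+N).$$

For $0\le k\le H$, let $I_k$ be the set of the last $n_k$ times.

*The prior.* Consider symmetric $q\times q$ matrices with zero diagonal and other entries $\pm a/\sqrt q$. A random symmetric sign matrix has expected operator norm $O(\sqrt q)$. So for a small constant $a$, at least half of these matrices have norm at most $1/2$. For $1\le k\le H$, let $M_k-I$ be a $D\times D$ block diagonal matrix with blocks of size $q_k$. All blocks are independent and uniform over such matrices of norm at most $1/2$.

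Let $h_1,\dots,h_H$ be a Hadamard orthonormal basis of $\mathbb R^H$, with entries $\pm H^{-1/2}$. Set $L_k=h_kh_k^T\otimes M_k$. Choose an orthogonal matrix $U$, depending on $(M_k)$, such that

$$\sum_{i,j}\max_k(UM_k^{1/2})_{ij}^2\le CD\log H.\tag{19}$$

Such a $U$ exists: under Haar measure each entry is sub-Gaussian with variance proxy $C/D$, so (19) holds in expectation.

Let $B_u=h_k^T\otimes(UM_k^{1/2})$ for $u\in I_k\setminus I_{k-1}$, and $B_u=0$ at all other times. Let $V_u$ be a $DN\times D$ matrix whose columns have fixed disjoint supports of size $N$. Its nonzero entries are $\pm N^{-1/2}$, with signs independent across entries and times. Define

$$\Gamma_u=I+\sum_{k:\,u\in I_{k-1}}L_k,\qquad\Theta(u)=\begin{pmatrix}\Gamma_u+B_u^TB_u&B_u^TV_u^T\\V_uB_u&I\end{pmatrix}.$$

The quadratic form of $\Theta(u)$ is $x^T\Gamma_ux+\|y+V_uB_ux\|_2^2$. Since $I\preceq\Gamma_u\preceq\frac52I$ and $B_u^TB_u\preceq\frac32I$, A1 holds with $\kappa=6$. The upper left block equals $I+\sum_{k:\,u\in I_k}L_k$.

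*The oracle risk.* For the off-diagonal blocks, use $\rho(f,u)\le\|f\|_\infty$. By (19), they contribute at most $CD\log H$ to $\sum_iR_i^*(n)$.

If $f$ is constant apart from jumps between $v$ and $v+1$, for $v$ in a set $\mathcal J$, then

$$\rho(f,u)^2\le\delta+\sum_{v\in\mathcal J}\frac{2\ell}{1+|u-v|}.\tag{20}$$

A jump at distance $n_k$ from $n$ therefore adds at most $C\ell\log n/n_k$ to any window average around $n$. The matrix $L_k$ has $H^2Dq_k$ nonzero entries. So the diagonal blocks contribute at most

$$CH^3D\,\ell\log n/A+(H^2D^2+DN)\delta\le CD .$$

Hence $\sum_iR_i^*(n)\le CD\log H$ for every sequence in the support of the prior.

*The Bayes risk.* Write $Z_u=(x_u,y_u)$. Then $x_u\sim N(0,\Gamma_u^{-1})$, and given $x_u$ and $V_u$ we have $y_u\sim N(-V_uB_ux_u,I)$. After averaging over $V_u$, the coordinates of $y_u$ are conditionally independent mixtures $\frac12N(\mu,1)+\frac12N(-\mu,1)$. For each $i\le D$ there are $N$ coordinates with $\mu=(B_ux_u)_i/\sqrt N$.

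The Kullback–Leibler divergence of such a mixture from $N(0,1)$ is at most $\log(1+\chi^2)=\log\cosh(\mu^2)\le\mu^4/2$. Summed over coordinates and over the at most $N$ times with $B_u\ne0$, the expected divergence is at most $CD$.

Fix $k$. Take as a reference law the one in which every $y_u$ is an independent standard normal vector, and $M_k$ is replaced by $I$ in every $\Gamma_u$. This law does not involve $M_k$. The replacement affects $n_{k-1}$ observations, each by a divergence at most $C\|M_k-I\|_F^2\le CD$. So the mutual information between $M_k$ and the data, given the other $M_l$, is at most $CDn_{k-1}=CDq_k/A$.

The matrix $M_k$ contains $D(q_k-1)/2$ signs, whose joint entropy is within $(D/q_k)\log2$ of the maximum. Their entropy given the data is therefore a fraction $1-o(1)$ of the maximum. By Fano's inequality for each sign, and concavity of the binary entropy, any estimator gets at least a quarter of the signs wrong on average. Thus $\mathbf E\|\hat M_k-M_k\|_F^2\ge cD$ for every estimator $\hat M_k$.

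Finally, let $\hat\Theta_{xx}$ be the upper left block of $\hat\Theta$, and take $\hat M_k=(h_k\otimes I)^T(\hat\Theta_{xx}-I)(h_k\otimes I)$. By orthogonality,

$$\mathbf E\|\hat\Theta-\Theta(n)\|_F^2\ge\sum_k\mathbf E\|\hat M_k-M_k\|_F^2\ge cHD .$$

The ratio in the theorem is therefore at least $cH/\log H$. $\square$

## 7 Examples

**A few moving edges.** Take a graph of bounded degree, with $\log(np)=o(n)$. Suppose that $k_1$ entries are Lipschitz, $k_2$ entries have bounded second derivatives, and the rest are constant. Corollary 6 gives a squared error of order

$$p\delta+k_1\delta^{2/3}+k_2\delta^{4/5}$$

at all times simultaneously. The estimator does not need to know which entries move.

**Jumps.** Suppose the entries are piecewise constant, with $J$ jumps in total. The jumps may occur at different times for different entries, all at least $m$ steps from $t$. By (20),

$$\sum_iR_i^*(t)\le C\{(p+\bar s)\delta+J\ell\log n/m\}.$$

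When this quantity is small, it bounds the squared error by Theorem 1. Only the entries that jump pay for the short window.

## 8 Conclusions and Extensions

At a given time, the Frobenius risk for a sparse time varying precision matrix is governed by the sum of the one-dimensional smoothing risks of its entries. An estimator built from $O(p\log n)$ convex programs attains this sum without knowing how smooth any entry is.

Two questions remain open. Under A1 alone, the best factor in the oracle inequality lies between $\log n/(\log\log n)^2$ and $e^{C\sqrt{\log n}}$, and we have not determined its order. Also, the method uses $\kappa$, and Theorem 1 uses a degree bound $d$ when the total risk is not small. It would be useful to choose these from the data.

## References

[Alp93] B. Alpert. A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM J. Math. Anal.*, 1993.

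[CL16] Z. Chen and C. Leng. Dynamic covariance models. *J. Amer. Statist. Assoc.*, 2016.

[CXW13] X. Chen, M. Xu and W. B. Wu. Covariance and precision matrix estimation for high-dimensional time series. *Ann. Statist.*, 2013.

[FG21] S. Fattahi and A. Gómez. Scalable inference of sparsely-changing Markov random fields with strong statistical guarantees. arXiv:2102.03585.

[FZ99] J. Fan and W. Zhang. Statistical estimation in varying coefficient models. *Ann. Statist.*, 1999.

[GN97] A. Goldenshluger and A. Nemirovski. On spatially adaptive estimation of nonparametric regression. *Math. Methods Statist.*, 1997.

[JvdG17] J. Janková and S. van de Geer. Honest confidence regions and optimality in high-dimensional precision matrix estimation. *TEST*, 2017.

[KP15] O. Klopp and M. Pensky. Sparse high-dimensional varying coefficient model: nonasymptotic minimax study. *Ann. Statist.*, 2015.

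[KX12] M. Kolar and E. Xing. Estimating networks with jumps. *Electron. J. Statist.*, 2012.

[LCL22] S. Li, T. Cai and H. Li. Transfer learning for high-dimensional linear regression: prediction, estimation and minimax optimality. *J. R. Statist. Soc. B*, 2022.

[LKL18] J. Lu, M. Kolar and H. Liu. Post-regularization inference for time-varying nonparanormal graphical models. *J. Mach. Learn. Res.*, 2018.

[LL15] W. Liu and X. Luo. Fast and adaptive sparse precision matrix estimation in high dimensions. *J. Multivariate Anal.*, 2015.

[LMS97] O. Lepski, E. Mammen and V. Spokoiny. Optimal spatial adaptation to inhomogeneous smoothness. *Ann. Statist.*, 1997.

[LT91] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[RBLZ08] A. Rothman, P. Bickel, E. Levina and J. Zhu. Sparse permutation invariant covariance estimation. *Electron. J. Statist.*, 2008.

[RSZZ15] Z. Ren, T. Sun, C.-H. Zhang and H. Zhou. Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.*, 2015.

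[vdG08] S. van de Geer. High-dimensional generalized linear models and the lasso. *Ann. Statist.*, 2008.

[Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[ZLW08] S. Zhou, J. Lafferty and L. Wasserman. Time varying undirected graphs. *COLT*, 2008. arXiv:0802.2758.

## A Proofs for Polynomial Approximation

**Lemma 10.** *Let $B$ consist of $N\ge r+1$ equally spaced points, and let $q$ be a polynomial.*

*(a) $\max_Bq^2\le CN^{-1}\sum_Bq^2$.*

*(b) The values of $q$ at neighboring points of $B$ differ by at most $CN^{-1}\max_B|q|$.*

*(c) If $Q$ is the least squares polynomial for data $(y_u)$ on $O_k+1$, then $m_k^aQ_a=N_k^{-1}\sum_u\omega_a(u)y_u$, with deterministic weights $|\omega_a(u)|\le C$.*

*Proof.* Map $B$ affinely onto $\{1/N,\dots,1\}$. The normalized Gram matrices of $1,x,\dots,x^r$ on this set are positive definite for $N\ge r+1$, and they converge to the Hilbert matrix. So their inverses are uniformly bounded. The coefficients of $q$ in the variable $x$ are therefore at most $C(N^{-1}\sum_Bq^2)^{1/2}$, which gives (a) and (b). Part (c) follows from the normal equations, because on $O_k+1$ the change of variable is the fixed map $(u-t)/m_k=x/2-1$. $\square$

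**Lemma 11.** *Let $\|f\|_\infty\le\kappa$.*

*(a) For $u<n$, $|f(u+1)-f(u)|\le C\rho(f,u)$.*

*(b) For every polynomial $g$,*
$$\mathcal C_k(f-g)\le C\sum_{u\in O_k}\rho(f,u)^2+CN_k\min\big\{\tau_k^2,\max_{O_k}|f-g|^2\big\}.$$

*Proof.* (a) Write $\rho=\rho(f,u)\le\kappa$. The claim is clear if $\rho=\|f\|_\infty$. Otherwise, let $m$ attain the minimum defining $\rho$. If $m\le r+1$, then $\rho\ge c$ and the claim is again clear.

If $m>r+1$, the window $W(u,m)$ contains $u+1$ and has at least $m$ points. On it, $f$ is within $\rho$ of a polynomial bounded by $2\kappa$. Lemma 10(b) gives $|f(u+1)-f(u)|\le2\rho+C/m$, and $1/m\le\tau(m)\le\rho$.

(b) The $r+1$ polynomials in $\Psi_k$ contribute at most $\min\{(r+1)\ell,\|f-g\|^2\}$, which is covered by the second term. The rest of $\mathcal C_k(f-g)$ does not depend on $g$.

Call a block $B$ *good* if $\min_{u\in B}\rho(f,u)\le\tau(2|B|)$, and *bad* otherwise. We have $B\subset W(u,2|B|)$ for all $u\in B$. So on a good block, as in (3), $f$ is within $\min_{u\in B}\rho(f,u)$ of a polynomial.

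Consider the basis functions attached to a good block $B$ and its sub-blocks, together with the residual $f-\Pi f$ on $B$. They contribute at most the squared distance of $f$ from the polynomials in $\ell_2(B)$. This is at most $\sum_{u\in B}\rho(f,u)^2$. The maximal good blocks are disjoint, so together they contribute at most $\sum_{u\in O_k}\rho(f,u)^2$.

Every remaining block is bad. It contributes at most $(r+1)\ell$ if it is nonterminal, and at most $\nu\kappa^2\le C\ell$ if it is terminal. Now $\ell=2\sum_{u\in B}\tau(2|B|)^2$. For fixed $u$, the numbers $\tau(2|B|)^2$ over the bad blocks containing $u$ are distinct terms of a geometric sequence with ratio 2, and each is below $\rho(f,u)^2$. Their sum is at most $2\rho(f,u)^2$. Hence the bad blocks contribute at most $C\sum_{u\in O_k}\rho(f,u)^2$. $\square$
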